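# How Much Notice Does a Hitching UAV Need? A Threshold under a Finite Battery, Mid-Ride Docking and Surplus Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solar-powered unmanned aerial vehicle (UAV) covers a long route much faster if it hitches on trucks, but trucks announce their trips only a time $\Delta t$ before leaving. Li, Li, Duan and Lee introduced this online problem on a line and bounded its competitive ratio. We ask whether a slightly better solar panel can make up for not knowing the traffic. In our model the battery has finite capacity $C$, and the UAV may board and leave a truck anywhere, without a reservation. The online UAV charges at rate $\alpha'$ and the clairvoyant one at rate $\alpha<\alpha'$, where $\alpha'$ is too small to fly nonstop or to keep up by flying alone. Let $v$ be the top truck speed, let $u\ge v$ be the best long-run speed of the clairvoyant UAV, and put
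$$\Delta^*=\frac vu\cdot\frac{C}{\alpha'-\alpha}.$$
If $\Delta t>\Delta^*$, a deterministic online algorithm arrives no later than the clairvoyant UAV on every instance. If trucks may be as fast as the UAV, this threshold is exact. For every $\Delta t<\Delta^*$, no online algorithm, even a randomized one, has a better competitive ratio in the limit of long routes than ignoring all trucks. For slower trucks, the same holds once $\Delta t$ is below $\Delta^*$ by an explicit margin that stays bounded as $\alpha'\to\alpha$.

**Keywords:** Ride-hitching · Resource augmentation · Lookahead · Online algorithm.

## 1 Introduction

A delivery UAV spends energy much faster than a solar panel restores it, so on a long route it mostly sits and recharges. Riding on passing trucks turns this idle time into progress. Li, Li, Duan and Lee [1] modelled the situation as an online problem. A UAV with speed $v_0$, consumption rate $\beta$ and charging rate $\alpha<\beta$ travels along a line, and each truck reveals its trip a time $\Delta t$ before it departs.

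An operator who wants better service can ask the trucks for more notice, or fit the UAV with a better panel. We study how the two trade against each other. *How much notice does a UAV with a slightly higher charging rate need in order never to arrive later than a UAV that knows all the traffic?* It is not obvious that any notice independent of the route length suffices. A UAV that falls behind only once may miss a truck that goes all the way. We show that the answer is essentially the time in which the *surplus* power alone fills the battery.

**Related works.** Two threads of research are relevant. *The first thread* is ride-hitching. In [1] (see also the journal version [2]), the battery is unlimited, rides are taken whole, and each ride is accepted or rejected when it is announced. Both upper bounds in [1] estimate the online travel time by that of a UAV taking no ride, so they do not show that hitching improves the worst case. Ruan, Duan and Huang [3] allow partial rides and a limited battery in an offline setting. We add these two features to the problem of [1], and let the UAV postpone its decisions.

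*The second thread* is online optimization with extra resources or lookahead. Comparing a stronger online player with a weaker clairvoyant one goes back to Sleator and Tarjan [4] and Kalyanasundaram and Pruhs [5]. Jaillet and Wagner studied advance notice [6] and resource augmentation [7] in online routing, where requests must be served rather than used for transport. Cutting a plan where a store is empty or full is the idea behind planning horizons for inventories [8] and energy storage [9]. Restarting at a full battery also appears in energy-harvesting communication [10], where lookahead has been studied too [11]. We combine this idea with the familiar exchange of crossing paths on a line. Our lower bound develops the bait rides of [1] into a repeatable random construction and uses Yao's principle [12]. We know of no earlier threshold of the kind proved here.

Our main contributions are as follows. Let $C$ be the battery capacity and $v$ the top truck speed. The best long-run speed of the clairvoyant UAV is $u=v+\frac\alpha\beta\max\{v_0-v,0\}$. We assume that the online charging rate satisfies $\alpha<\alpha'<\beta$, and that the online UAV's unaided long-run speed $\alpha'v_0/\beta$ is below $u$. Put $\Delta^*=\frac vu\cdot\frac C{\alpha'-\alpha}$.

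- For $\Delta t>\Delta^*$, we give a deterministic algorithm that arrives no later than the clairvoyant UAV on every instance. It uses mid-ride docking and postponed decisions, but needs no extra capacity or speed (Theorems 3 and 4).
- For $v\ge v_0$, the threshold $\Delta^*=C/(\alpha'-\alpha)$ is exact and the transition is all-or-nothing. Below it, the optimal randomized competitive ratio tends, as the route grows, to the ratio of never hitching. No finite enlargement of the online battery changes this (Theorem 2).
- For $v<v_0$ and equal batteries, the same collapse occurs whenever $\Delta t\le\Delta^*-2R'/u$, where $R'=Cv_0/(\beta-\alpha')$ is the range on a full battery (Theorem 2). Hence, for every truck speed, the notice needed is $\Delta^*-O(1)$ as $\alpha'\downarrow\alpha$, while $\Delta^*\to\infty$.

Our algorithms are limited only by information, and we make no claim about running time. The longer proofs are in the Appendix.

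## 2 Problem Formulation

The UAV starts at position $0$ at time $0$ with energy $P_0\in[0,C]$, and must reach position $a$. An instance is a finite set $\mathbb V$ of trucks $V_i=(r_i,t_i,o_i,d_i,v_i)$. Truck $V_i$ leaves $o_i$ at time $t_i$ and drives to $d_i$ at speed $v_i$, where $0\le o_i<d_i\le a$ and $0<v_i\le v$. It is released to the online UAV at a time $r_i$ with $0\le r_i\le t_i-\Delta t$. Note that $v$ is the top speed here, whereas in [1] it is the lowest.

We choose the units of length and energy so that $v_0=\beta=1$. Flying a unit distance then costs a unit of energy. Table 1 collects the notation. Unless stated otherwise,
$$0<\alpha<\alpha'<\min\{u,1\}.$$

**Table 1.** Notations, with $v_0=\beta=1$.

| Notation | Meaning |
|---|---|
| $\sigma=\alpha'-\alpha$ | surplus power of the online UAV |
| $\mu=\max\{1-v,0\}$ | speed gained by flying instead of riding |
| $u=v+\mu\alpha$ | best long-run speed of the clairvoyant UAV |
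| $R=\frac C{1-\alpha}$, $R'=\frac C{1-\alpha'}$ | full-battery ranges of the two UAVs |
| $\Delta^*=\frac{vC}{u\sigma}$ | threshold notice |

**Paths and energy.** A UAV is *on a truck* when it is at the same place as a truck during that truck's trip, endpoints included. A *path* is a real-valued Lipschitz function $\gamma$ of time with $|\gamma'|\le1$ at almost every time when it is on no truck. Speeds below $1$ are allowed, as limits of stop-and-go flight. Let $f_\gamma(s,t)$ be the distance flown during $[s,t]$, that is, the integral of $|\gamma'|$ over the times spent on no truck.

A *state* $S=(t_0,x,P)$ consists of a time, a position and a battery level. For a charging rate $c$, let $e(s,t)=c(t-s)-f_\gamma(s,t)$ be the net energy income. Charge that arrives at a full battery is lost, so the battery level along a path from $S$ is
$$b(t)=\min\Big\{P+e(t_0,t),\ \min_{t_0\le r\le t}\big[C+e(r,t)\big]\Big\}.\tag{1}$$
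We call $\gamma$ a *$c$-path* if $b\ge0$ throughout. Since $e$ is continuous and additive over intervals, (1) gives the following.

**Proposition 1.** *The level $b$ is continuous in time and nondecreasing in $P$ and $c$. Formula (1) remains valid when restarted at any time $s$ from the level $b(s)$. In particular, for $s\le t$,*
$$b(t)\le b(s)+e(s,t),\quad\text{with equality if } b<C \text{ on } (s,t].\tag{2}$$

Thus a UAV that meets an $\alpha$-path with at least as much energy can copy that path from then on.

**Competitive Ratio.** Let $\xi_{\rm OPT}$ be the earliest time at which an $\alpha$-path from $(0,0,P_0)$ reaches $a$. An online algorithm ALG knows all parameters except $\mathbb V$. It produces an $\alpha'$-path from the same state, whose restriction to $[0,t]$ depends only on the trucks released by time $t$ and on random bits. Its arrival time is $\xi_{\rm ALG}$. The optimal competitive ratio is
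$$\rho(a)=\inf_{\rm ALG}\ \sup_{\mathbb V}\ \frac{\mathbb E\,\xi_{\rm ALG}(\mathbb V)}{\xi_{\rm OPT}(\mathbb V)}.$$

The next observation explains why we allow mid-ride docking.

**Observation 1.** *If rides must be taken whole and $\alpha'<v/2$, then for every fixed $\Delta t$ and all large $a$, no deterministic algorithm guarantees $\xi_{\rm ALG}\le\xi_{\rm OPT}$.*

*Proof.* All trucks have speed $v$. One leaves $0$ for $a/2$ at time $\Delta t$. If ALG boards it, a second leaves $0$ for $a$ at time $2\Delta t+1$. Otherwise, the second leaves $a/2$ for $a$ at time $2\Delta t+1+a/(2v)$. Either way ALG flies at least $a/2$, so $\xi_{\rm ALG}\ge(a/2-C)/\alpha'$. Meanwhile $\xi_{\rm OPT}\le a/v+2\Delta t+1$. ∎

## 3 Offline Problem and Plan Design

Our algorithms repeatedly solve a short offline problem. For a state $S$ and a time $H$, let $F(S,H)$ be the furthest position at time $H$ of an $\alpha$-path from $S$. It is nondecreasing in $H$, and depends only on the trucks that depart by time $H$.

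**Definition 1 (Plan).** *A plan for $(S,H)$ is an $\alpha$-path from $S$ that reaches $F(S,H)$ at time $H$ and, among all such paths, has the highest battery level at time $H$.*

**Lemma 1.** *The value $F(S,H)$ is attained and a plan exists. An $\alpha$-path from $S$ with earliest arrival at $a$ also exists.*

Write $b_\gamma$ for the battery level along $\gamma$ at rate $\alpha$, and define the *potential* $\Phi_\gamma=\gamma+\mu b_\gamma$.

**Lemma 2.** *Every $\alpha$-path satisfies $\Phi_\gamma(t)\le\Phi_\gamma(s)+u(t-s)$ for $s\le t$. Equality holds if $v<1$ and the path flies forward at full speed.*

A plan ignores everything after its horizon, so following it could be a mistake. The next theorem shows that one refill at a suitable moment repairs every such mistake, whatever trucks come later.

**Theorem 1.** *Let $\gamma$ be a plan for $(S,H)$, and let $t'$ be a time in its domain such that $b_\gamma<C$ on $(t',H]$. Put $S'=(t',\gamma(t'),C)$. Then $F(S',T)\ge F(S,T)$ for all $T\ge H$.*

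When trucks are slow, the refill may even come shortly after the horizon.

**Lemma 3.** *Let $v<1$, let $H$ be at least $R$ later than the time of $S$, and put $y=F(S,H)$.*

*(a) Every $\alpha$-path $\zeta$ from $S$ satisfies $\Phi_\zeta(t)\le y+u(t-H)$ for $t\ge H$.*

*(b) If $0\le w\le\mu C/u$ and $S'=(H+w,y,C)$, then $F(S',T)\ge F(S,T)$ for all $T\ge H+w+R$.*

## 4 Lower Bounds on Competitive Ratios

The baseline is the UAV that ignores all trucks and moves at speed $\alpha'$. It arrives at time $a/\alpha'$, while $\xi_{\rm OPT}\ge(a-\mu C)/u$ by Lemma 2. This proves the following.

**Proposition 2.** *For every $\Delta t\ge0$, we have $\limsup_{a\to\infty}\rho(a)\le u/\alpha'$.*

With too little notice, nothing improves on this baseline.

**Theorem 2.** *Suppose that either*

*(i) $v\ge1$ and $\Delta t<\Delta^*$, or*

*(ii) $v<1$ and $\Delta t\le\Delta^*-2R'/u$.*

*Then $\lim_{a\to\infty}\rho(a)=u/\alpha'$. In case (i), this remains true if the online UAV has any finite capacity $C'\ge C$.*

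The adversary runs many *lanes* of short rides, each behind the previous one. A lane has $n$ holes that must be flown, and these just exhaust the clairvoyant battery. The holes of consecutive lanes form a sliding window along the road. One random lane continues, and the others stop.

The clairvoyant UAV pays only for the holes of the right lane. To keep its chance on a lane, the online UAV must fly that lane's first hole before learning whether the lane continues. It cannot afford this for a constant fraction of the lanes. Repeating the construction therefore strands it with probability close to one.

In this construction every truck gives notice exactly $\Delta t$, and the clairvoyant UAV takes only whole rides. So, with the finite battery retained, Theorem 2 also holds under the whole-ride and immediate-acceptance rules of [1].

Some surplus is indispensable.

**Corollary 1.** *If $\alpha'=\alpha$, then $\lim_{a\to\infty}\rho(a)=u/\alpha$ for every fixed $\Delta t$.*

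*Proof.* An algorithm for rate $\alpha$ is also one for every rate $\alpha''>\alpha$. Theorem 2 applies to all $\alpha''$ close enough to $\alpha$, and gives $\liminf\rho(a)\ge u/\alpha''$. Let $\alpha''\downarrow\alpha$. The baseline gives the matching upper bound. ∎

## 5 Online Algorithms with Competitive Analysis

We first present Refill, which meets the threshold for $v\ge1$. We then add a resting step that gains the factor $v/u$ for slower trucks.

### 5.1 Refill Algorithm

The obvious approach is to compute a new plan every $\Delta t$ time units. However, one plan may drain the battery at its end, and the next may need a full battery at its start. Refill instead abandons each plan at the last moment when its own battery is full. It always plans as if its charging rate were only $\alpha$.

Round $k$ starts at time $T_k$ in the UAV's actual state $S_k$, where $S_0=(0,0,P_0)$. Put $H_k=T_k+\Delta t$.

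1. If $F(S_k,H_k)\ge a$, follow an $\alpha$-path with earliest arrival at $a$, and stop.
2. Otherwise, compute a plan $\gamma$ for $(S_k,H_k)$, and the battery level $q$ along $\gamma$ at the true rate $\alpha'$. Let $t'$ be the last time in $[T_k,H_k]$ with $q(t')=C$. If there is none, put $t'=T_k$.
3. Follow $\gamma$ until time $t'$, and start round $k+1$.

All trucks departing by $H_k$ are known at time $T_k$, so the algorithm is online. Its moves are feasible because $q\ge b_\gamma\ge0$.

**Lemma 4.** *In Step 2, we have $q(H_k)\ge\sigma(H_k-t')$.*

*Proof.* Since $q<C$ on $(t',H_k]$, relation (2) gives
$$q(H_k)=q(t')+\alpha'(H_k-t')-f_\gamma(t',H_k),$$
$$0\le b_\gamma(t')+\alpha(H_k-t')-f_\gamma(t',H_k).$$
Subtract, and use $q(t')\ge b_\gamma(t')$. ∎

**Theorem 3.** *If $\Delta t>C/\sigma$, then Refill satisfies $\xi_{\rm ALG}\le\xi_{\rm OPT}$ on every instance. For $v\ge1$, this condition is $\Delta t>\Delta^*$.*

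*Proof.* Lemma 4 and $q\le C$ give $t'\ge T_k+(\Delta t-C/\sigma)$. So each execution of Step 3 advances time by at least a fixed positive amount. In particular $t'>T_k$, and hence $q(t')=C$.

We prove by induction that
$$T_k\le\xi_{\rm OPT}\quad\text{and}\quad F(S_k,\xi_{\rm OPT})\ge a.\tag{3}$$
This is clear for $k=0$. Suppose that (3) holds and round $k$ does not stop in Step 1. Then $F(S_k,H_k)<a$, so $H_k<\xi_{\rm OPT}$. Moreover, $b_\gamma\le q<C$ on $(t',H_k]$, and $S_{k+1}=(t',\gamma(t'),C)$. Theorem 1 with $T=\xi_{\rm OPT}$ gives (3) for $k+1$.

Since $T_k\le\xi_{\rm OPT}$ for all $k$, some round stops in Step 1. By (3), the path chosen there arrives by time $\xi_{\rm OPT}$. ∎

### 5.2 RefillAndRest Algorithm

Now let $v<1$. By Lemma 3(a), a rival who still has energy at the horizon is some distance behind the end of the plan. The online UAV can recharge while that rival catches up.

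After Step 2, put $y=\gamma(H_k)$ and $w=(C-q(H_k))/\alpha'$. Thus $w$ is the time needed to refill at the end of the plan. RefillAndRest replaces Step 3 by the following rules.

- **3a.** If $w>\mu C/u$, execute Step 3 of Refill.
- **3b.** If $w\le\mu C/u$ and $a-y>R$, follow $\gamma$ to its end, wait for time $w$, and start round $k+1$.
- **3c.** If $w\le\mu C/u$ and $a-y\le R$, follow $\gamma$ to its end. Wait until the battery holds at least $(1-\alpha')(a-y)$, then fly to $a$ at full speed.

**Theorem 4.** *If $v<1$ and $\Delta t>\Delta^*-\mu C/u$, then RefillAndRest satisfies $\xi_{\rm ALG}\le\xi_{\rm OPT}$ on every instance.*

For an example, take $v_0=100$ km/h, $v=60$ km/h and $\beta/\alpha=6$, as in [1]. Give the clairvoyant UAV a range of 50 km, and the online UAV 20% more charging power. With more than 11 hours of notice, the online UAV never arrives later, however long the route. With 9.6 hours, the optimal competitive ratio tends to $10/3$, the same as with no notice.

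## 6 Concluding Remarks

With a finite battery, mid-ride docking and postponed decisions, any positive surplus of charging power lets bounded notice replace full knowledge of the traffic. The notice needed is inversely proportional to the surplus, to first order, and we have determined the constant.

For $v\ge v_0$, only the boundary case $\Delta t=\Delta^*$ is left untreated. For $v<v_0$, we have not found the exact threshold. It lies between $\Delta^*-2R'/u$ and $\Delta^*-\mu C/u$. It would also be useful to know whether plans can be computed in polynomial time, and what the threshold is for whole rides of bounded length.

## A Proofs of Lemmas 1 and 2

At almost every time spent on a truck, a path has that truck's velocity. Hence all paths are $\max\{1,v\}$-Lipschitz.

*Proof of Lemma 1.* By the Arzelà–Ascoli theorem, any sequence of $\alpha$-paths from $S$ on a bounded time interval has a subsequence $\gamma_i$ converging uniformly to some $\gamma$. The trucks form a closed subset of space-time. So, on any compact interval during which $\gamma$ is on no truck, the same is true of $\gamma_i$ for all large $i$.

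Therefore $\gamma$ obeys the speed limit. By lower semicontinuity of total variation, $f_\gamma(s,t)\le\liminf f_{\gamma_i}(s,t)$ for all $s\le t$. Now (1) gives $b_\gamma(t)\ge\limsup b_{\gamma_i}(t)\ge0$.

Apply this first to a sequence maximizing the final position, and then to a sequence of position maximizers that maximizes the final level. For the last claim, apply it to a sequence minimizing the arrival time, with each path waiting at $a$ after arrival. ∎

*Proof of Lemma 2.* At almost every time on a truck, $\Phi'\le v+\mu\alpha=u$. At almost every other time, with $s=|\gamma'|\le1$,
$$\Phi'\le s+\mu(\alpha-s)\le\min\{v,1\}+\mu\alpha\le u.$$
If $v<1$ and $\gamma'=1$, no charge is lost, and all these inequalities are equalities. ∎

## B Proofs of Theorem 1 and Lemma 3

*Proof of Theorem 1.* Let $\zeta$ be an $\alpha$-path from $S$, defined up to time $T$. We find an $\alpha$-path from $S'$ that is at or beyond $\zeta(T)$ at time $T$.

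**Case 1.** $\zeta(t')\le\gamma(t')$. Wait at $\gamma(t')$ with a full battery, and copy $\zeta$ once it arrives there. If it does not arrive by time $T$, the waiting UAV is ahead of it.

**Case 2.** $\zeta(t')>\gamma(t')$. Since $\zeta(H)\le\gamma(H)$, the two paths meet at some time $s\in(t',H]$. We claim that $b_\zeta(s)\le b_\gamma(s)$.

Suppose not. Following $\zeta$ until $s$ and then $\gamma$ gives an $\alpha$-path from $S$ that reaches $F(S,H)$ at time $H$. Let $e$ be the net income along $\gamma$. The final level of the new path is
$$\min\Big\{b_\zeta(s)+e(s,H),\ \min_{s\le r\le H}\big[C+e(r,H)\big]\Big\}.$$
By (2), $b_\gamma(H)\le b_\gamma(r)+e(r,H)$ for all $r\in[s,H]$. Since $b_\gamma(s)<b_\zeta(s)$ and $b_\gamma(r)<C$, every term in the minimum exceeds $b_\gamma(H)$. The minimum is attained, so it also exceeds $b_\gamma(H)$. This contradicts Definition 1 and proves the claim.

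From $S'$, follow $\gamma$ until time $s$. The level is then at least $b_\gamma(s)\ge b_\zeta(s)$, so $\zeta$ can be copied. ∎

*Proof of Lemma 3.* (a) The continuous function $r\mapsto b_\zeta(r)-(1-\alpha)(H-r)$ is nonpositive at $H-R$ and nonnegative at $H$. Let $r\in[H-R,H]$ be a zero. Follow $\zeta$ until $r$, and then fly forward at full speed.

This is an $\alpha$-path whose battery is empty at time $H$. By Lemma 2, its position then is $\Phi_\zeta(r)+u(H-r)\ge\Phi_\zeta(H)$. Hence $\Phi_\zeta(H)\le y$, and Lemma 2 gives (a).

(b) Let $\zeta$ be an $\alpha$-path from $S$. If $\zeta(H+w)\le y$, wait and copy as in Case 1. Otherwise, fly forward from $S'$ at full speed, which is possible for time $R$. During this flight the potential is
$$y+\mu C+u(t-H-w)\ \ge\ y+u(t-H)\ \ge\ \Phi_\zeta(t).$$
At time $H+w+R$ the flight's position equals its potential, so it meets $\zeta$ by then. At the meeting, the positions agree and $\mu>0$, so the flying UAV has at least as much energy as $\zeta$. It can copy $\zeta$ from there. ∎

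## C Proof of Theorem 2

By Proposition 2, only the lower bound is needed. We treat both cases together. Let $C'\ge C$ be the online capacity, with $C'=C$ in case (ii). In this appendix, $R'=C'/(1-\alpha')$.

### C.1 The road

Put $\hat v=\min\{v,1\}$ and $\hat u=\min\{u,1\}$. Then $\hat u=\hat v+(1-\hat v)\alpha$ and $\alpha'<\hat u$. For positive integers $n$ and $k$, put
$$\varphi=\frac{\alpha}{\hat u},\qquad p=\frac R{nk+\varphi},\qquad h=\varphi p,\qquad g=kp.$$
Note that $ng+h=R$.

Divide the line into *tiles* $[ip,(i+1)p]$, $i\in\mathbb Z$. The *gap* of a tile is its initial part $(ip,ip+h)$. Apart from one final truck when $v>1$, every truck will drive over the non-gap part of a single tile at speed $\hat v$.

The *base timetable* flies over each gap at full speed and rides over the rest of the tile. A tile then takes time $h+(p-h)/\hat v=p/\hat u$. In this time, rate $\alpha$ supplies exactly the energy $h$ spent on the gap.

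Let $\tau(x)$ be the time at which the base timetable passes $x$, with $\tau(0)=0$. Then $|\tau(x)-x/\hat u|\le p/\hat u$. The *lag* of a space-time point $(t,x)$ is $t-\tau(x)$. It is constant along each truck that drives over a single tile. Define
$$\theta=\Big(\frac1{\hat u}-1\Big)R'+\frac{3p}{\hat u}.$$

**Lemma 5.** *Suppose that the online UAV is on no truck during an open time interval of length $T$. Then its lag changes over that interval by more than $-\theta$, and by at least $(1-\alpha'/\hat u)T-(C'+2p)/\hat u$.*

*Proof.* Its displacement $D$ is at most $\min\{T,\,C'+\alpha'T\}$, and its lag changes by at least $T-D/\hat u-2p/\hat u$. This gives the second bound. The function $T-\min\{T,C'+\alpha'T\}/\hat u$ is nonincreasing up to $T=R'$ and increasing afterwards. Its minimum is $-(1/\hat u-1)R'$, which gives the first bound. ∎

Put $\eta=(1/\hat u-1)g$ and $\lambda=\theta-\eta>0$. Let $X$ be the least multiple of $p$ such that
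$$X>g\qquad\text{and}\qquad n(X/\hat u-\eta)\ge\Delta t+\theta+g+h.\tag{4}$$

**Lemma 6.** *Under (i) or (ii), the integers $n$ and $k$ can be chosen so that*
$$\pi:=\frac{\sigma X/\hat u+\alpha'\lambda}{(1-\varphi)g}<1.$$

*Proof.* Fix $n$ and let $k\to\infty$. Then $p,h\to0$ and $g\to R/n$.

**Case (i).** Here $\hat u=1$, $\eta=0$ and $\lambda=\theta\to0$. Also $nX\to\max\{R,\Delta t+R/n\}$ and $n(1-\varphi)g\to C$. Hence
$$\pi\to\frac\sigma C\max\Big\{R,\ \Delta t+\frac Rn\Big\}.$$
We have $\sigma R<C$ because $\alpha'<1$, and $\sigma\Delta t<C$ by assumption. So the limit is below $1$ when $n$ is large.

**Case (ii).** Take $n=1$. Here $\hat u=u$, $1-u=\mu(1-\alpha)$ and $R'-R=\sigma R'/(1-\alpha)$. Therefore
$$\frac Xu\to\Delta t+\frac{R+(1-u)R'}u,\qquad \lambda\to\frac{\sigma\mu R'}u,\qquad(1-\varphi)g\to\frac{vC}u.$$
It follows that
$$\pi\to\frac1{\Delta^*}\Big(\Delta t+\frac{R+(1-u+\alpha'\mu)R'}u\Big).$$
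Since $R<R'$ and $\alpha'\mu<u$, the limit is less than $(\Delta t+2R'/u)/\Delta^*\le1$. ∎

Fix such $n$ and $k$ from now on.

### C.2 The random instance

The instance has further integer parameters $m$, $K$ and $N$, which are chosen in this order and do not depend on $a$. We take $a$ large enough to contain the whole construction. Put $W=\Delta t+C/\alpha$.

There are $K$ phases. Each starts at an *anchor* $(t^\circ,x^\circ)$, where $x^\circ$ is a multiple of $p$. Let $\ell^\circ$ be the anchor's lag. The first anchor is $(0,0)$. Within a phase, put $x_i=x^\circ+iX$ and define the *holes*
$$G_i=(x_i,\ x_i+g+h).$$
A hole covers $k$ tiles and the gap of the next tile. Since $X\ge g+p$, it ends before $x_{i+1}$.

For $j=1,\dots,m$, *lane $j$* is the following path. It leaves $x^\circ$ at time $t^\circ+W+j\lambda$, with lag $\Lambda_j=\ell^\circ+W+j\lambda$, and ends at $x_{j+n}$. It moves at the speeds of the base timetable, except that it flies at full speed over $G_j,\dots,G_{j+n-1}$. Each of these holes lowers its lag by $\eta$. We place trucks exactly where the lanes ride. Lane $j$ ends at time
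$$E_j=t^\circ+W+j(X/\hat u+\lambda)+n(X/\hat u-\eta).\tag{5}$$
If $j<j'$, then every hole flown by lane $j'$ before $x_{j+n}$ is also flown by lane $j$. Hence lane $j$ passes each of its points strictly before lane $j'$ does.

Choose $J$ uniformly from $\{1,\dots,m\}$, independently in each phase. Delete all lane trucks that depart at or after $E_J$. Then extend lane $J$ by $N$ tiles at the speeds of the base timetable. The $N$ new trucks form the *express*, and its endpoint is the next anchor.

After phase $K$, continue the express to $a$. If $v\le1$, use the base timetable, cut off at $a$. If $v>1$, use a single truck of speed $v$.

Every truck is released exactly $\Delta t$ before it departs. In particular, all trucks of a phase are released after its anchor time. Since $n\eta\le R(1/\alpha-1)=C/\alpha\le W$,
$$\text{every truck of the phase has lag in }[\ell^\circ,\ \ell^\circ+W+m\lambda].\tag{6}$$

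**The clairvoyant UAV.** It waits at each anchor until lane $J$ leaves, which fills its battery. It then follows lane $J$ and the express. An ordinary tile leaves its level unchanged, after a temporary drop of $(1-\alpha)h$. Each of the $nk$ tiles that it flies entirely lowers the level by $(1-\alpha)p$. So the level never falls below $C-(1-\alpha)(ng+h)=0$. For every outcome, therefore,
$$\xi_{\rm OPT}\le a/u+O(1),\tag{7}$$
where $O(1)$ does not depend on $a$.

### C.3 One phase

Fix a deterministic ALG. Say that it *survives* a phase if it is on a truck of that phase's express at some time.

Fix the outcomes of the earlier phases. Let $z$ be ALG's path on the instance consisting of those phases and all $m$ lanes of the current phase, with no deletions and no express. The instance with choice $J$ has the same releases before time $B_J:=E_J-\Delta t$. So ALG's path on it agrees with $z$ up to $B_J$. Call $J$ *good* if ALG survives when $J$ is chosen.

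**Lemma 7.** *If $J$ is good, then $z(B_J)>x_J+g+h$, and $z$ is on no truck inside $G_J$ before time $B_J$.*

*Proof.* Work in the instance with choice $J$. Let $s_J$ be the time at which lane $J$ passes $x_J$, and consider times after $s_J$, up to the end of the express. Only trucks of the current phase are then on the road. Call those of lanes $j>J$ *late*. Call those of lanes $j\le J$ and of the express *early*. Late trucks are strictly behind the extended lane $J$, and early trucks are not. Because of the deletions, no late truck goes beyond $x_{J+n}$.

An early truck at $(t',x')$ with $t'>s_J$ has $x'>x_J$. Let $c\ge1$ be the number of holes among $G_J,\dots,G_{J+n-1}$ that begin before $x'$. This truck's lane has flown over all $c$ of them, so its lag is at most $\Lambda_J-c\eta$.

Now take a late truck at $(t,x)$ with $s_J<t<t'$. Then $x<x'$ and $x\le x_{J+n}$. Its lane does not fly over $G_J$, so it has flown over at most $c-1$ holes. Its lag is therefore at least
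$$\Lambda_J+\lambda-(c-1)\eta=(\Lambda_J-c\eta)+\theta.$$
By Lemma 5, ALG cannot get from the late truck to the early truck without being on a truck in between.

Hence, once ALG is on a late truck, it is never on an early one afterwards. Otherwise, its first such time on an early truck and its last preceding time on a late truck would give a forbidden transfer. All trucks inside $G_J$ are late and are there after $s_J$, and the express starts after $B_J$. This proves the second claim.

For the first claim, note that lane $J$ leaves $G_J$ at time $s_J+g+h$, with lag $\Lambda_J-\eta$. By (4),
$$B_J=s_J+n(X/\hat u-\eta)-\Delta t\ \ge\ s_J+g+h+\theta.$$
Suppose that $z(B_J)\le x_J+g+h$. Then ALG's lag at time $B_J$ is at least $\Lambda_J-\eta+\theta$, while every early truck has lag at most $\Lambda_J-\eta$. By Lemma 5, the first truck that ALG is on from time $B_J$ is not early. So it is on no early truck from then on, and does not survive. ∎

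**Lemma 8.** *If ALG survived all earlier phases, then at most $\pi m+c_0$ indices are good. The constant $c_0$ does not depend on $m$, $K$, $N$, $a$ or ALG.*

*Proof.* In the first phase, put $t_1=0$. In a later phase, take a time $t_0\le t^\circ$ at which $z$ is on the previous express. Let $t_1$ be the first time from $t_0$ on with $z(t_1)=x^\circ$. If there is no such time, then no index is good, by Lemma 7.

From $t_0$ on, all trucks have lag at least $\ell^\circ$. This holds for the previous express and for late trucks finishing their trips, and it holds for the current phase by (6). So the lag of $z$ at $t_1$ exceeds $\ell^\circ-\theta$ by Lemma 5. Thus, in every phase, $t_1>t^\circ-\theta$.

Suppose that there are $M\ge1$ good indices, and let $J^*$ be the largest. By Lemma 7, $t_1<B_J$ for each good $J$, and $z$ crosses $G_J$ during $[t_1,B_J]$ without using a truck. It must also fly over every gap between $x^\circ$ and $x_{J^*}$. These gaps have total length $\varphi J^*X$, and the non-gap part of a hole has length $(1-\varphi)g$. By (2) and (5),
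$$\begin{aligned}\varphi J^*X+M(1-\varphi)g&\le C'+\alpha'(B_{J^*}-t_1)\\&\le C'+\alpha'\big(J^*(X/\hat u+\lambda)+W+nX/\hat u+\theta\big).\end{aligned}$$
Finally,
$$\alpha'(X/\hat u+\lambda)-\varphi X=\sigma X/\hat u+\alpha'\lambda=\pi(1-\varphi)g.$$
Hence $M\le\pi J^*+c_0\le\pi m+c_0$, where
$$c_0=\frac{C'+\alpha'(W+nX/\hat u+\theta)}{(1-\varphi)g}.\qquad∎$$

### C.4 All phases

Choose $m$ so that $\bar\pi:=\pi+c_0/m<1$, and let $K$ be arbitrary. By Lemma 8, ALG survives all $K$ phases with probability at most $\bar\pi^K$.

Put $L=K(W+m\lambda)$. By (6), all trucks of the $K$ phases have lag in $[0,L]$. The continuation to $a$ has lag at most $L$. Choose $N$ so that
$$-\theta+\Big(1-\frac{\alpha'}{\hat u}\Big)\frac{(N-1)p}{\hat u}-\frac{C'+2p}{\hat u}>L.\tag{8}$$

Suppose that ALG fails to survive some phase, and put $t_2=E_J+p/\hat u$ for that phase. ALG starts with lag $0$, so its lag at $t_2$ exceeds $-\theta$ by Lemma 5. During the next $(N-1)p/\hat u$ time units only the express is on the road, so ALG is on no truck. By Lemma 5 and (8), its lag then exceeds $L$, and stays above $L$ up to and including any next time on a truck. No truck has such a lag, so ALG is never on a truck again.

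Its position at $t_2$ is bounded independently of $a$. It must therefore fly a distance $a-O(1)$, which takes time at least $a/\alpha'-O(1)$. Thus every deterministic algorithm satisfies
$$\mathbb E\,\xi_{\rm ALG}\ge(1-\bar\pi^K)\big(a/\alpha'-O(1)\big)$$
on this finitely supported distribution, with a constant that does not depend on the algorithm. By averaging, every randomized algorithm satisfies the same bound on some instance in the support. Together with (7), this gives
$$\liminf_{a\to\infty}\rho(a)\ge(1-\bar\pi^K)\,\frac u{\alpha'}.$$
Let $K\to\infty$. ∎

## D Proof of Theorem 4

Put $\Delta_0=\Delta^*-\mu C/u$. Since $u=v+\mu\alpha$ and $\mu=1-v$, we have
$$\sigma\Delta_0=C-\frac{\alpha'\mu C}u,\qquad \mu C=(1-u)R.\tag{9}$$
Moreover, $\sigma<u-\alpha=v(1-\alpha)$ gives $\Delta^*>R/u$. Hence $\Delta t>\Delta_0>R$, so Lemma 3 applies in every round.

We again maintain the invariant (3). As in Theorem 3, a round that stops in Step 1 arrives by time $\xi_{\rm OPT}$. In any other round $H_k<\xi_{\rm OPT}$, and (3) and Lemma 3(a) give
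$$\xi_{\rm OPT}\ge H_k+\frac{a-y}u.\tag{10}$$

**Case 3a.** By (9), $q(H_k)=C-\alpha'w<\sigma\Delta_0$. Lemma 4 gives $t'>T_k+(\Delta t-\Delta_0)$. In particular $t'>T_k$, so the battery is full at $t'$. Theorem 1 preserves (3), exactly as in Theorem 3.

**Case 3b.** By (9), $u(w+R)\le\mu C+uR=R<a-y$. So (10) gives $\xi_{\rm OPT}>H_k+w+R$. The next state is $(H_k+w,y,C)$, and Lemma 3(b) preserves (3).

**Case 3c.** Put $D=a-y\le R$. The required level $(1-\alpha')D$ is at most $C$, so the UAV arrives at time
$$H_k+\max\Big\{D,\ \frac{D-q(H_k)}{\alpha'}\Big\}.$$
The first term in the maximum is at most $D/u$, since $u<1$. For the second, (9) gives
$$q(H_k)\ge C-\frac{\alpha'\mu C}u=R\Big(1-\frac{\alpha'}u+\sigma\Big)\ge D\Big(1-\frac{\alpha'}u\Big).$$
So the second term is also at most $D/u$. By (10), the UAV arrives by time $\xi_{\rm OPT}$.

Each round of type 3a or 3b advances time by at least $\Delta t-\Delta_0>0$ and preserves $T_k\le\xi_{\rm OPT}$. The algorithm therefore ends in Step 1 or Step 3c, and in both cases $\xi_{\rm ALG}\le\xi_{\rm OPT}$. ∎
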